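\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Every Round of Thresholding Costs a Logarithm:\\ ReLU Networks and Polynomial Kernels at Near-Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koehler and Risteski showed that polynomials of polylogarithmic degree can imitate one thresholding step in a sparse latent-variable model. They asked whether such polynomials can also match the Lasso when the sparsity is nearly linear in the number $n$ of measurements. We show that in mean squared error the answer is no, already for their Bernoulli--Gaussian prior, a Gaussian dictionary and no noise. The degree needed for a small fixed relative error $\eta$ is $(\log n)^{\Theta(\log\log(1/\eta))}$.

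The reason is that each round of thresholding multiplies the necessary degree by $\log n$. For every $t$ we give a sparse regression problem with Gaussian design, i.i.d.\ prior and constant signal-to-noise ratio that is solved by a ReLU network with $t$ hidden layers, and for which the necessary and sufficient degree is $\Theta(\log^t n)$. Below this degree polynomials do almost no better than the zero estimator. Hence no fixed power of the logarithm makes low-degree polynomials as strong as efficient estimators, even in sparse linear regression.
\end{abstract}

\section{Introduction}

Polynomials are a basic yardstick for other classes of predictors. In learning theory they describe what a polynomial kernel can represent. In high-dimensional statistics, polynomials of degree $O(\log n)$ are the usual stand-in for all efficient algorithms. In both cases what matters is the degree needed on a natural distribution of inputs, which can be far smaller than the degree needed for uniform approximation.

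\citet{KR} made this point for data with sparse latent structure. When the latent vector is very sparse, one layer of thresholding recovers it. They proved that a polynomial needs roughly logarithmic degree to do the same, and that polylogarithmic degree is enough at moderate signal strength. Compressed sensing, however, tolerates much less sparse signals. Under the restricted isometry property (RIP), the Lasso and iterated thresholding recover order $n/\log n$ nonzero coordinates from $n$ measurements. Koehler and Risteski ended by asking whether polynomials of degree $\mathrm{polylog}(n)$, or shallow networks, can keep up in this regime.

This paper answers the question about polynomials. Replacing every threshold in a $t$-round algorithm by a polynomial suggests degree $\log^t n$. One might expect a better construction to avoid this product, since a polynomial need not follow any algorithm and may depend on the dictionary in an arbitrary way. We prove that the product is unavoidable.

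\section{Overview of results}

We use the model of \citet{KR}:
\begin{itemize}
\item A latent vector $Z\in\R^m$ has independent coordinates. Each is $0$ with probability $1-k/m$, and is otherwise drawn from a symmetric distribution $\cD$.
\item The observation is $X=AZ+\xi\in\R^n$, where $A$ is a known dictionary and $\xi\sim N(0,\sigma^2I)$.
\item The goal is to estimate $Z$, its signs, or a label $Y=\ip{w}{Z}$.
\end{itemize}
We take $m$ polynomially larger than $n$, and $k$ a small multiple of $n/\log m$. This is the largest order of sparsity that RIP allows.

\begin{thm}[Informal]
For a Gaussian dictionary the following hold.\\
(1) If $\cD=N(0,1)$, polynomials of any fixed polylogarithmic degree have relative mean squared error bounded away from zero. This is so even for $\sigma=0$, when $\ell_1$ minimization is exact.\\
(2) For every $t$ there is a $\cD$ for which $t$ rounds of thresholding recover nearly all signs of $Z$, while polynomials need degree $\Theta(\log^t m)$ to recover more than a small fraction of their variance.
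\end{thm}

The lower bounds hold for every incoherent, well-conditioned dictionary. They concern representation, so no amount of training data helps a polynomial kernel of lower degree. Formal statements are in Section~\ref{sec:main}.

\section{Prior Work}

The closest work is \citet{KR}. Their lower bound is for orthogonal dictionaries and gives degree $\Omega(\log n/\log\log n)$ in mean squared error. It corresponds to the first level, $t=1$, of our hierarchy. For worst-case signals, \citet{GKP} show that linear decoders need about $k^2$ measurements, and \citet{BHK} determine the depth needed by scale-invariant networks of unrestricted width.

The guarantees for $\ell_1$ methods that we compare against are those of \citet{CT} and \citet{BRT}. Iterated thresholding and its interpretation as a network are well known \citep{BD,DMM,GL}. So is the fact that amplitudes are detected one scale at a time, which underlies the decoding of sparse superposition codes \citep{JB}. Our analysis of the thresholding iteration itself is routine and is placed in Appendix~\ref{app}.

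The mean squared error of low-degree polynomials was proposed as a measure of computational hardness by \citet{SW}. The working hypothesis is that degree $O(\log n)$ captures polynomial time on natural problems \citep[Hypothesis 3.1]{Wein}. In rank-one matrix estimation, constant degree already captures any constant number of message passing iterations \citep{MW}. In sparse regression, low-degree bounds have been used as evidence of hardness where no efficient algorithm is known \citep{FP}.

Several failures of the hypothesis are known, many with a larger gap in degree than ours. They involve algebraic or lattice structure \citep{HW,ZSWB,BHJK}, specially constructed testing problems \citep{Mao}, robust subspace recovery \citep{JV}, or broadcast processes on trees of logarithmic depth \citep{KM}. In our example the problem is ordinary noisy linear regression, and the successful algorithm is a constant number of thresholding steps.

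We bound correlations by constructing a dual certificate in the underlying independent variables, a strategy developed by \citet{SoW}. That degrees multiply under composition is familiar from the approximate degree of Boolean functions \citep{She,BT}. There the composed structure is given, and the inner functions read disjoint variables. Here all coordinates are superposed in the same measurements, and a different construction is needed.

\section{Main Results}\label{sec:main}

Fix constants $\theta,\alpha>0$. Throughout, $n$ is sufficiently large and
\[
m=\lfloor n^{1+\theta}\rfloor,\qquad L=\log m,\qquad k=\alpha n/L,\qquad \eps=k/m .
\]
We make the following conventions.
\begin{itemize}
\item $\cD$ is symmetric, has no atom at $0$, and has finite moments. Put $v(b)=\int_{|z|\le b}z^2\,d\cD(z)$.
\item The dictionary $A$, with columns $A_j$, is \emph{regular} if $AA^\top\succeq \frac{m}{2n}I$ and every entry of $A^\top A-I$ is at most $\mu:=L/\sqrt n$ in absolute value.
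\item $A$ is \emph{Gaussian} if its entries are i.i.d.\ $N(0,1/n)$. In statements about Gaussian $A$, expectations include $A$. In statements about regular $A$, the matrix is fixed.
\end{itemize}
By standard concentration bounds, Gaussian matrices and random $\pm1/\sqrt n$ matrices are regular with high probability. Define the degree-$d$ risk
\[
\cR_d(A)=\frac1k\,\inf_{\deg f\le d}\E\|f(X)-Z\|^2 ,
\]
where the coefficients of $f:\R^n\to\R^m$ may depend arbitrarily on $A$. The best polynomial predictor of $Y=\ip wZ$ is an orthogonal projection, so it is linear in $w$. Therefore $k\cR_d(A)$ is also the optimal squared error for $Y$, averaged over $w\in\{\pm1\}^m$.

Our benchmark is the following. There is an absolute constant $\alpha_0\in(0,10^{-5}]$ such that, for $\alpha\le\alpha_0$ and Gaussian $A$, with high probability the Lasso satisfies
\begin{equation}\label{eq:lasso}
\|\hat Z-Z\|^2/k=O(\sigma^2L),
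\end{equation}
and $\ell_1$ minimization is exact when $\sigma=0$ \citep{CT,BRT}.

\subsection{Polylogarithmic Degree Does Not Match the Lasso}

\begin{thm}\label{thm:bg}
Let $\cD=N(0,1)$.
\begin{enumerate}
\item[(i)] There is $C=C(\theta,\alpha)$ such that for every regular $A$, every $\sigma\ge0$, every integer $1\le t\le2\log\log L$ and every $d\le L^t$,
\[ \cR_d(A)\ge\exp\big(-C(3/2)^t\big). \]
\item[(ii)] Let $A$ be Gaussian, $\alpha\le\alpha_0$ and $\sigma^2L\to0$. For every fixed $t$ there is $d=O(L^{2t})$ with $\E\cR_d(A)\le\exp(-(3/2)^t)$.
\end{enumerate}
\end{thm}

Thus a small fixed relative error $\eta$ costs degree $L^{\Theta(\log\log(1/\eta))}$. For a concrete comparison take $\sigma=1/L$. The Lasso has relative error $O(1/L)$. By part (i), polynomials have relative error at least $L^{-o(1)}$ up to degree $(\log m)^{\lfloor 2\log\log\log m\rfloor}$.

\subsection{A Tight Degree Hierarchy}

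\begin{thm}\label{thm:hier}
Let $\alpha\le\alpha_0$. For every integer $t\ge1$ and every $\eta\in(0,1)$ there are a finitely supported $\cD$ and constants $\beta,c,C>0$ such that the following hold with $\sigma^2=\beta/L$.
\begin{enumerate}
\item[(i)] For every regular $A$ and every polynomial $f$ of degree at most $cL^t$,
\[ \E\|f(X)-\sgn Z\|^2\ge(1-\eta)k. \]
\item[(ii)] For Gaussian $A$, some polynomial $f$ of degree at most $CL^t$ has $\E\|f(X)-\sgn Z\|^2\le\eta k$. So does a ReLU network with $t$ hidden layers of width $O(m)$. The Lasso, clipped and rescaled, has squared error at most $\eta k$ with high probability.
\end{enumerate}
\end{thm}

The zero estimator has error $k$, and the signal-to-noise ratio $\E\|AZ\|^2/\E\|\xi\|^2$ is a constant. A polynomial in $(A,X)$ is a polynomial in $X$ for each fixed $A$. So part (i) also bounds the usual low-degree mean squared error of sparse linear regression, up to a factor $1-o(1)$.

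\subsection{General Priors}

Both theorems come from a pair of bounds for general $\cD$. They say that degree $L^t$ reaches as far as $t$ steps of the recursion $b^2\leftarrow \text{const}\cdot\alpha\, v(b)$.

\begin{thm}[Lower bound]\label{thm:lower}
There are $c=c(\theta)>0$ and $n_0(\theta,\alpha)$ such that the following holds for $n\ge n_0$. Let $A$ be regular, $\sigma>0$ and $1\le t\le\sqrt L$. Suppose $b_1,\dots,b_t>0$ satisfy
\begin{equation}\label{eq:chain}
b_{l+1}^2\le c\,2^{-l}\alpha\,v(b_l)\qquad(1\le l<t),
\end{equation}
and put
\[ J=\Big\lfloor cL\Big/\log\Big(2+\frac{2^t\max_l b_l^2}{\sigma^2L}\Big)\Big\rfloor . \]
Let $d<\min(J^t,m^c)$. Then for every $i$, every polynomial $f:\R^n\to\R$ of degree at most $d$, and every $\psi$ vanishing outside $\{0<|z|\le b_t\}$,
\[ |\E f(X)\psi(Z_i)|\le\eps^{1/4}\,\|f(X)\|_2\,\|\psi(Z_i)\|_2 . \]
In particular, $\sqrt{\cR_d(A)}\ge\sqrt{v(b_t)}-\eps^{1/4}\sqrt{v(\infty)}$.
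\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
Let $A$ be Gaussian and $\sigma^2\le\beta/L$ for a constant $\beta$. Let $\cD$ be fixed, and either boundedly supported (put $\varkappa=1$) or equal to $N(0,1)$ (put $\varkappa=2$). Put $b_0=\infty$. Fix positive $b_1,\dots,b_t$ and $\varrho_1,\dots,\varrho_t$ with $\sum_l\varrho_l\le1$ and
\begin{equation}\label{eq:upchain}
\varrho_l\,b_l^2>512\,\big(\alpha\,v(b_{l-1})+\beta\big)\qquad(1\le l\le t).
\end{equation}
Fix $\eta>0$ and a $1$-Lipschitz function $\Psi$ with finitely many linear pieces and $\Psi(0)=0$, applied coordinatewise. Then
\[ \E\|f(X)-\Psi(Z)\|^2\le k\,(v(b_t)+\eta) \]
for some ReLU network $f$ with $t$ hidden layers of width $O(m)$, and also for some polynomial $f$ of degree $O(L^{\varkappa t})$.
\end{thm}

\section{Techniques}

The correlation $\ip{A_j}{X}$ is $Z_j$ plus interference from the other coordinates. If the coordinates larger than $b$ have been subtracted, the interference has variance about $\alpha v(b)/L$. A coordinate is nonzero with polynomially small probability, so it is detected only if it exceeds the interference by about $\sqrt L$ standard deviations. This explains the recursion $b^2\leftarrow\alpha v(b)$. Each detection step needs degree about $L$ and is applied to the output of the previous step.

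For the lower bound we construct a signed reweighting of the other coordinates and the noise. It changes the moments of $X$ up to degree $d$ exactly as a shift by $zA_i$ would, and it has small norm. This would be easy if the interference were Gaussian noise, so we first pretend that it is, using a formal variable. We arrange that the error from this pretence enters only to the power $J$. We then replace the formal variable by actual coordinates of $Z$. Doing so requires shifts by their columns, which we treat in the same way using larger coordinates. The error now enters to the power $J^2$. After $t$ levels it has order $J^t$ and is invisible in degree $d$.

Two facts keep the norm small. We may discard every term in which the error of a single coordinate appears twice. After that, incoherence makes the remaining correction terms nearly orthogonal.

For the upper bound, plain composition of polynomials is unsafe in mean square, because a rare outlier in one round is raised to a high power in later rounds. We instead take the expected output of a randomized decoder whose transition probabilities are polynomials. Each coordinate then contributes at most one such polynomial per round.

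\section{Part 1: Lower Bounds for Polynomials}

We prove Theorem~\ref{thm:lower}. The correlation bound for $d=0$ follows from Cauchy--Schwarz, so assume $d\ge1$ and hence $J\ge2$. Fix $\gamma=\gamma(\theta)>0$ so small that $M:=m^{26\gamma}$ satisfies
\begin{equation}\label{eq:M}
M^8(n^{-1/2}+\eps)\to0 .
\end{equation}
Put $\tau_l=b_l/\sqrt{\gamma L}$, $\sigma_l=2^{-l/2}\sigma$ and $\kappa_l=\sqrt{\eps v(b_l)}$. One should think of $\tau_l$ as the noise level that hides amplitude $b_l$. If $c$ is small in terms of $\gamma$, the hypotheses give
\begin{equation}\label{eq:params}
d\le m^\gamma,\qquad(1+\tau_l/\sigma_l)^J\le m^\gamma,\qquad\tau_{l+1}^2\le\kappa_l^2\,2^{-l}\frac{m}{8n}.
\end{equation}

Fix $i$. There are disjoint sets $T_1,\dots,T_{t-1}\subseteq[m]\setminus\{i\}$ with
\begin{equation}\label{eq:frame}
\kappa_l^2A_{T_l}A_{T_l}^\top\succeq\tau_{l+1}^2I .
\end{equation}
To see this, place each $j\ne i$ in $T_l$ with probability $2^{-l}$, independently over $j$. We use the matrix Chernoff bound \citep{Tropp}: if independent positive semidefinite $n\times n$ matrices have norm at most $2$ and expected sum $\succeq uI$, their sum is $\succeq uI/2$ except with probability $ne^{-u/16}$. Here we may take $u=2^{-l}m/(4n)=n^{\theta-o(1)}$, and a union bound over $l$ proves \eqref{eq:frame}.

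Finally, write $\xi$ as a sum of independent vectors $\xi_l\sim N(0,\sigma_l^2I)$, $1\le l\le t$, and an independent Gaussian remainder. Let $X^\circ=X-Z_iA_i$, and fix $z$ with $|z|\le b_t$.

\subsection{Certificates}

For a square-integrable function $g$ of $(Z_j)_{j\ne i}$ and the $\xi_l$, define the formal power series
\[ \widehat g(\lambda)=\E\big[g\,e^{\ip\lambda{X^\circ}}\big]\big/\,\E\big[e^{\ip\lambda{X^\circ}}\big],\qquad\lambda=(\lambda_1,\dots,\lambda_n). \]
If $g_1$ and $g_2$ depend on disjoint sets of these variables, then $\widehat{g_1g_2}=\widehat g_1\widehat g_2$. We want $g$ of small norm such that $\widehat g$ agrees with
\[ F(\lambda):=e^{z\ip{A_i}\lambda} \]
up to degree $d$. Comparing coefficients then gives $\E[g f(X^\circ)]=\E f(X^\circ+zA_i)$ whenever $\deg f\le d$.

For a power series $P(x)=\sum_{p}P_px^p$ with coefficients in a Hilbert space, we use the Fock norm $\|P\|^2=\sum_p p!\,\|P_p\|^2$ (see \citealp{Janson}). If the degree-$r$ part of $P$ is $\ip{P^{(r)}}{x^{\otimes r}}$ with $P^{(r)}$ a symmetric tensor, then $\|P\|^2=\sum_r r!\,\|P^{(r)}\|_F^2$. This formula gives
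\begin{align}
\|\ell_1\cdots\ell_r\|&\le\sqrt{r!}\,\|\ell_1\|\cdots\|\ell_r\|&&\text{for linear forms }\ell_j,\label{eq:F1}\\
|\ip{P\circ U^\top}{P'\circ V^\top}|&\le\|P\|\,\|P'\|&&\text{for matrices with }\|U^\top V\|\le1.\label{eq:F2}
\end{align}
In particular, composing with a linear contraction does not increase the norm.

Let $\zeta_l$ be a vector of $n$ formal variables. We identify the monomial $\zeta_l^p$ with the random variable $\mathit{He}_p(\xi_l/\sigma_l)$, where $\mathit{He}_p$ is the multivariate probabilist's Hermite polynomial. Products of expressions in $\zeta_l$ are always taken formally, \emph{before} this identification. With this convention the Fock norm is the $L^2$ norm, and the transform $g\mapsto\widehat g$ is the substitution $\zeta_l=\sigma_l\lambda$.

Let $\cH_l$ be the space of square-integrable functions of $\xi_l,\dots,\xi_t$ and $Z_{T_l},\dots,Z_{T_{t-1}}$. For a power series $G(y)$ in $n$ variables with coefficients in $\cH_l$, let $\widehat G(\lambda,y)$ be obtained by transforming each coefficient.

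\begin{dfn}
Such a series $G$ is a \emph{level-$l$ certificate} if every monomial of
\[ \widehat G\big(\lambda,\tau_l(\lambda+h)\big)-F(\lambda) \]
has degree at least $J^{t-l+1}$ in $h$, or total degree greater than $d$ in $(\lambda,h)$.
\end{dfn}

The variable $y$ stands for imaginary Gaussian noise of size $\tau_l$, and $h$ for the error made in imitating it. Deleting the terms of degree greater than $d$ in $y$ preserves a certificate and does not increase its norm.

\subsection{Warmup: One Level}

For a univariate power series $\phi$, let
\[ \phi_J(s,s')=\sum_{p<J}\phi^{(p)}(s')\frac{(s-s')^p}{p!}. \]
Then $\phi(s)-\phi_J(s,s')$ is divisible by $(s-s')^J$.

\begin{lem}\label{lem:taylor}
Let $\phi(s)=\sum_u c_us^u/u!$ with $|c_u|\le b_l^u$. Let $s,s'$ be linear forms with $\|s\|\le2/\sigma_l$ and $\|s'\|\le2/\tau_l$. Then for all $r\ge0$,
\[ \|(b_ls)^r\|\le\sqrt{r!}\,M^r,\qquad\|(b_ls)^r\phi_J(s,s')\|\le\sqrt{r!}\,M^{r+1}. \]
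\end{lem}
\begin{proof}
Put $x=2\sqrt{\gamma L}$ and $\Lambda=1+\tau_l/\sigma_l$. Then $b_l\|s'\|\le x$, while $b_l\|s\|$ and $b_l\|s-s'\|$ are at most $\Lambda x$. By \eqref{eq:params}, $\sqrt3\Lambda x\le M$, so the first bound follows from \eqref{eq:F1}. For the second, expand
\[ \phi_J=\sum_{p<J}\sum_{u\ge0}c_{p+u}\frac{(s')^u(s-s')^p}{u!\,p!}. \]
Apply \eqref{eq:F1} to each term and use $(r+u+p)!\le3^{r+u+p}r!\,u!\,p!$. This gives
\[ \|(b_ls)^r\phi_J\|\le\sqrt{r!}\,(\sqrt3\Lambda x)^r\Lambda^J\Big(\sum_{u\ge0}\frac{(\sqrt3x)^u}{\sqrt{u!}}\Big)^2\le\sqrt{r!}\,M^r\cdot2\Lambda^Je^{6x^2}, \]
where the last step is Cauchy--Schwarz with weights $2^{-u}$. Finally $2\Lambda^Je^{6x^2}\le2m^{25\gamma}\le M$.
\end{proof}

\begin{lem}\label{lem:base}
There is a level-$t$ certificate of norm at most $M$.
\end{lem}
\begin{proof}
Take $G=\phi_J(s,s')$ with $\phi(s)=e^{zs}$, $s=\ip{A_i}{\zeta_t}/\sigma_t$ and $s'=\ip{A_i}{y}/\tau_t$. After the transform and the substitution $y=\tau_t(\lambda+h)$, we have $\phi(s)=F(\lambda)$ and $s'-s=\ip{A_i}h$. So $G$ is a certificate. Since $\|A_i\|\le2$, Lemma~\ref{lem:taylor} bounds its norm.
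\end{proof}

\subsection{Main Technique: Multiplying the Order of a Certificate}

\begin{lem}\label{lem:step}
Let $1\le l<t$. If $G$ is a level-$(l+1)$ certificate, there is a level-$l$ certificate $G'$ with $\|G'\|\le2\|G\|$.
\end{lem}

We first deduce the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:base} and~\ref{lem:step} give a level-$1$ certificate $G$ of norm at most $2^{t-1}M$. Let $g=G(0)$, which corresponds to $h=-\lambda$. Since $J^t>d$, the series $\widehat g$ and $F$ agree up to degree $d$. Hence for every $|z|\le b_t$,
\[ |\E f(X^\circ+zA_i)|=|\E[gf(X^\circ)]|\le2^{t-1}M\|f(X^\circ)\|_2\le2^tM\|f(X)\|_2 . \]
The last step holds because $Z_i$ is independent of $X^\circ$ and vanishes with probability $1-\eps$. Integrating against $\eps\,\psi(z)\,d\cD(z)$ gives
\[ |\E f(X)\psi(Z_i)|\le2^tM\sqrt\eps\,\|f(X)\|_2\|\psi(Z_i)\|_2 . \]
By \eqref{eq:M} and $t\le\sqrt L$, both $M$ and $2^t$ are at most $\eps^{-1/8}$. This proves the correlation bound.

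Now take $\psi(z)=z\1\{|z|\le b_t\}$, and let $f_i$ be the best degree-$d$ predictor of $Z_i$. Then $\|f_i(X)\|_2^2\le\eps v(\infty)$, and
\[ \|Z_i-f_i(X)\|_2\ge\frac{\E[(Z_i-f_i(X))\psi(Z_i)]}{\|\psi(Z_i)\|_2}\ge\sqrt{\eps v(b_t)}-\eps^{1/4}\sqrt{\eps v(\infty)}. \]
This holds for each of the $m=k/\eps$ coordinates, which gives the bound on $\cR_d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $T,b,\kappa,\zeta$ for $T_l,b_l,\kappa_l,\zeta_l$. We may assume $\deg G\le d$.

\medskip\noindent\textbf{Step 1: an error term for each coordinate.}
For $j\in T$ define $\chi_j$ and $\omega_j$ by
\[ \chi_j=\frac{Z_j\1\{|Z_j|\le b\}}{\kappa},\qquad1+\eps'\omega_j=\frac{\1\{Z_j=0\}}{1-\eps},\qquad\text{where }\eps'=\sqrt{\frac\eps{1-\eps}}\le1 . \]
The functions $1,\chi_j,\omega_j$ of $Z_j$ are orthonormal. Let
\[ \varphi(s)=\frac1{v(b)}\int_{|u|\le b}ue^{us}\,d\cD(u)=s+\varphi^\circ(s). \]
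By symmetry of $\cD$, the series $\varphi^\circ$ has only terms of degree at least $3$. Both $b\varphi$ and $b\varphi^\circ$ satisfy the coefficient bound of Lemma~\ref{lem:taylor}. Since $J\ge2$, we have $\varphi_J(s,s')=s+\varphi^\circ_J(s,s')$. Put
\[ s_j=\ip{A_j}\zeta/\sigma_l,\qquad s_j'=\ip{A_j}y/\tau_l,\qquad x_j=\kappa s_j,\qquad E_j=\chi_j-(1+\eps'\omega_j)\,\kappa\,\varphi_J(s_j,s_j'). \]
With $s=\ip{A_j}\lambda$, the transform of $\chi_j$ is $\kappa\varphi(s)/\E e^{sZ_j}$, and that of $1+\eps'\omega_j$ is $1/\E e^{sZ_j}$. Therefore
\begin{equation}\label{eq:Ehat}
\widehat E_j\big(\lambda,\tau_l(\lambda+h)\big)=\kappa\,\frac{\varphi(s)-\varphi_J(s,s+\ip{A_j}h)}{\E e^{sZ_j}},
\end{equation}
and every monomial of this series has degree at least $J$ in $h$.

\medskip\noindent\textbf{Step 2: the new certificate.}
Let $B=(\tau_{l+1}/\kappa)(A_TA_T^\top)^{-1}A_T$. Then $\kappa BA_T^\top=\tau_{l+1}I$, and $\|B\|\le1$ by \eqref{eq:frame}. So $H(u):=G(Bu)$ is a polynomial in $(u_j)_{j\in T}$ with $\|H\|\le\|G\|$. Define
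\[ G'=\sum_{U\subseteq T}(\partial_UH)(x)\prod_{j\in U}E_j,\qquad\partial_U=\prod_{j\in U}\frac{\partial}{\partial u_j}. \]
This is the part of the Taylor expansion of $H(x+E)$ that is multilinear in $E$. Its coefficients lie in $\cH_l$. In each term, the coefficients of $H$, the variables $Z_j$ for $j\in U$, and $\xi_l$ are independent. Hence
\[ \widehat{G'}=\sum_UC_U(\lambda)\prod_{j\in U}\widehat E_j, \]
where $C_U(\lambda)$ is the coefficient of $\prod_{j\in U}u_j$ in
\[ \widehat H(\lambda,\kappa A_T^\top\lambda+u)=\widehat G\big(\lambda,\tau_{l+1}(\lambda+Bu/\tau_{l+1})\big). \]
Let $D=J^{t-l}$. Since $G$ is a certificate, $C_\emptyset$ agrees with $F$ up to degree $d$. For $0<|U|<D$, all monomials of $C_U$ have degree greater than $d-|U|$, so by \eqref{eq:Ehat} the term indexed by $U$ has total degree greater than $d$. For $|U|\ge D$, that term has degree at least $JD$ in $h$. Thus $G'$ is a level-$l$ certificate.

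\medskip\noindent\textbf{Step 3: the corrections at one coordinate are small.}
Passing from $H$ to $G'$ replaces each power $u_j^p$, $p\ge1$, by $x_j^p+px_j^{p-1}E_j$. Write this as $\chi_j+Q_{j,1}$ when $p=1$, and as $\sqrt{p!}\,Q_{j,p}$ when $p\ge2$. Suppressing the arguments $(s_j,s_j')$,
\begin{align*}
Q_{j,1}&=-\kappa\varphi^\circ_J-\eps'\omega_j\kappa\varphi_J,\\
\sqrt{p!}\,Q_{j,p}&=x_j^p+px_j^{p-1}\big(\chi_j-(1+\eps'\omega_j)\kappa\varphi_J\big)\qquad(p\ge2).
\end{align*}
Thus $Q_{j,p}=Q_p(\ip{A_j}\zeta,\ip{A_j}y;Z_j)$ for a power series $Q_p(a,a';Z_j)$ in two scalar variables. Let $\bar Q_p(a,a')$ be its mean over $Z_j$, obtained by setting $\chi_j=\omega_j=0$. Put $\nu=\sqrt{2d\mu}$, so that $\nu^2\le M/\sqrt n\le1$. Define
\[ n_1(p)=\|Q_p(2a,2a';Z_j)\|,\qquad n_2(p)=\|\bar Q_p(\nu a,\nu a')\|, \]
and let $N_1=\sum_{p\ge1}n_1(p)$ and $N_2=\sum_{p\ge1}n_2(p)$.

Let $\delta=\sqrt\eps M=o(1)$. Since $\kappa\le\sqrt\eps\,b$, Lemma~\ref{lem:taylor} gives
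\[ n_1(1)\le2\delta,\qquad n_1(p)\le\delta^p+\sqrt p\,(\delta^{p-1}+2\delta^p)\quad(p\ge2). \]
All terms of $\bar Q_1$ have degree at least $3$, and all terms of $\bar Q_p$ have degree at least $2$ for $p\ge2$. Rescaling the variables, the same lemma gives
\[ n_2(1)\le\nu^3\delta,\qquad n_2(p)\le\nu^2(1+\sqrt p)\,\delta^p\quad(p\ge2). \]
So $N_1=O(\delta)$ and $N_2=O(\nu^3\delta+\nu^2\delta^2)$. Using $m\eps=k\le n$, we obtain
\begin{equation}\label{eq:K}
K:=N_1^2+mN_2^2=O\big(M^6(n^{-1/2}+\eps)\big).
\end{equation}

\medskip\noindent\textbf{Step 4: products of corrections are nearly orthogonal.}
For a multi-index $p$ with support $S\subseteq T$, let $Q_{S,p}=\prod_{j\in S}Q_{j,p_j}$. We claim that if $|S|=|S'|=q\le d$, then
\begin{equation}\label{eq:gram}
|\ip{Q_{S,p}}{Q_{S',p'}}|\le\prod_{j\in S\cap S'}n_1(p_j)n_1(p_j')\prod_{j\in S\setminus S'}n_2(p_j)\prod_{j\in S'\setminus S}n_2(p_j').
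\end{equation}
If $j$ lies in only one of the two sets, then $Z_j$ occurs on only one side, and we may replace its factor by the mean over $Z_j$. Put $r_j=\nu$ for these $j$, and $r_j=2$ for $j\in S\cap S'$. Let $V$ and $V'$ have columns $A_j/r_j$ for $j\in S$ and $j\in S'$ respectively.

The first product is a power series in $(V^\top\zeta,V^\top y)$, and the second is a power series in $(V'^\top\zeta,V'^\top y)$. Each of these two series is a product of factors in disjoint variables. So the product of their norms is the right side of \eqref{eq:gram}. The matrix $V^\top V'$ is one quarter of a partial permutation matrix, plus a $q\times q$ matrix with entries at most $\mu/\nu^2=1/(2d)$ in absolute value. Hence $\|V^\top V'\|\le3/4$, and \eqref{eq:F2} proves the claim.

Summing \eqref{eq:gram} over $p$ and $p'$ gives at most $N_1^{2(q-r)}N_2^{2r}$, where $r=|S\setminus S'|$. For each $S$ there are at most $\binom qrm^r$ such sets $S'$. The symmetric matrix formed by these bounds therefore has row sums, and hence operator norm, at most $K^q$. The space $\cH_{l+1}$ is independent of $\xi_l$ and $Z_T$. So for any coefficients $c_{S,p}\in\cH_{l+1}$,
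\begin{equation}\label{eq:bessel}
\Big\|\sum_{|S|=q}\sum_pc_{S,p}Q_{S,p}\Big\|^2\le K^q\sum_S\max_p\|c_{S,p}\|^2\le K^q\sum_{S,p}\|c_{S,p}\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: summing up.}
Write $H=\sum_{|p|\le d}H_pu^p/\sqrt{p!}$, so that $\|H\|^2=\sum_p\|H_p\|^2$. Let $\chi_U=\prod_{j\in U}\chi_j$, and define $\omega_W$ likewise. By Step 3, $G'=\sum_{q=0}^dG'_q$, where
\[ G'_q=\sum_U\chi_UP_{U,q},\qquad P_{U,q}=\sum_{|S|=q,\ S\cap U=\emptyset}\ \sum_{p:\ \supp p=S}H_{\1_U+p}\,Q_{S,p}. \]
The series $P_{U,q}$ does not involve $Z_U$, so $\|\chi_UP_{U,q}\|=\|P_{U,q}\|$.

Expand in the orthonormal functions $\chi_{U'}\omega_W$, with $U'$ and $W$ disjoint. Such a function occurs in $\chi_UP_{U,q}$ only if $U\subseteq U'$, $|U'\setminus U|\le q$ and $|U'|\le d$. It therefore occurs for at most $(d+1)^q$ sets $U$. Also, each multi-index of size at most $d$ can be written as $\1_U+p$, with $U$ and $p$ as above, in at most $d^q$ ways. By Cauchy--Schwarz and \eqref{eq:bessel},
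\[ \|G'_q\|^2\le(d+1)^q\sum_U\|P_{U,q}\|^2\le\big(d(d+1)K\big)^q\|H\|^2 . \]
By \eqref{eq:M}, \eqref{eq:K} and $d\le M$, we have $d(d+1)K\le1/4$. Hence $\|G'\|\le\sum_q2^{-q}\|H\|\le2\|G\|$.
\end{proof}

\subsection{The Bernoulli--Gaussian Prior Without Noise}

Theorem~\ref{thm:lower} requires $\sigma>0$. To a low-degree polynomial, however, a Bernoulli--Gaussian signal already appears to contain a little Gaussian noise.

\begin{lem}\label{lem:free}
Let $\cD=N(0,1)$, $d\ge1$ and $\upsilon=\eps/(2560d^6)$. There is a symmetric distribution $\cD'$ with finite moments, second moment at most $1$, and a density that is at least $1/10$ on $[-1,1]$, with the following property. If $Z_j'\sim(1-\eps)\delta_0+\eps\cD'$ and $W_j\sim N(0,\upsilon)$ are independent, then $Z_j'+W_j$ and $Z_j$ have the same first $2d$ moments.
\end{lem}
\begin{proof}
It suffices to arrange $\E p(Z_j')=\E(e^{-\upsilon\partial^2/2}p)(Z_j)$ for all $p$ of degree at most $2d$. The right side equals
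\[ (1-\eps)p(0)+\eps\,\E p\big(N(0,1-\upsilon)\big)+\Lambda(p),\qquad\Lambda(p)=(1-\eps)\sum_{r\ge1}\frac{(-\upsilon/2)^r}{r!}p^{(2r)}(0). \]
On $[-1,1]$, Markov's inequality gives $\|p'\|_\infty\le4d^2\|p\|_\infty$, and consequently $\|p\|_\infty\le16d^2\|p\|_{L^1}$. Thus
\[ |\Lambda(p)|\le(e^{8\upsilon d^4}-1)\,16d^2\|p\|_{L^1}\le\tfrac{\eps}{10}\|p\|_{L^1}. \]
By Hahn--Banach, $\Lambda(p)=\eps\int_{-1}^1p(x)h(x)\,dx$ for some $h$ with $|h|\le1/10$. We may take $h$ even, since $\Lambda$ vanishes on odd polynomials. Also $\int h=0$, since $\Lambda(1)=0$. Add $h$ to the density of $N(0,1-\upsilon)$, which exceeds $1/5$ on $[-1,1]$, to obtain $\cD'$. Its second moment is $1-\upsilon/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bg}(i)]
We may take $d=\lfloor L^t\rfloor$. The risk of a degree-$d$ polynomial is unchanged when $Z$ is replaced by $Z'+W$. The observation becomes $AZ'+AW+\xi$, and $AW$ has covariance at least $\sigma_0^2I$, where
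\[ \sigma_0^2=\frac{\upsilon m}{2n}=\frac{\alpha}{5120Ld^6}. \]
Averaging a polynomial over independent excess noise increases neither its degree nor its error in estimating $Z'$. Also $\E\|W\|^2\le kd^{-6}$. Therefore $\sqrt{\cR_d}\ge\sqrt{\cR_d'}-d^{-3}$, where $\cR'_d$ is the risk for $\cD'$ and $\sigma_0$.

For $\cD'$ we have $v(b)\ge b^3/15$ when $b\le1$. Apply Theorem~\ref{thm:lower} with $t+1$ levels, taking
\[ b_1=1,\qquad b_{l+1}^2=\min(1,c\alpha/15)\,2^{-l}b_l^3 . \]
Then $\log(1/b_{l+1})=\frac32\log(1/b_l)+O(l)$, so $\log(1/b_{t+1})=O((3/2)^t)$. Moreover $J=\Omega(L/(t\log L))$, so $J^{t+1}>L^t$ for $t\le2\log\log L$. We conclude that
\[ \sqrt{\cR_d}\ge\exp\big(-O((3/2)^t)\big)-\eps^{1/4}-d^{-3}. \]
Since $(3/2)^t\le(\log L)^{0.82}$, the first term is $L^{-o(1)}$ and dominates the other two.
\end{proof}

\section{Part 2: A Matching Polynomial Construction}

We prove Theorem~\ref{thm:upper}. Split the rows into disjoint blocks of sizes $n_l=\lfloor\varrho_ln\rfloor$. Let $A^{(l)},X^{(l)},\xi^{(l)}$ be the $l$-th blocks of $A,X,\xi$, multiplied by $\sqrt{n/n_l}$. Starting from $\hat z^0=0$, round $l$ computes
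\begin{equation}\label{eq:iter}
u^l=\hat z^{l-1}+A^{(l)\top}\big(X^{(l)}-A^{(l)}\hat z^{l-1}\big)
\end{equation}
and thresholds it to obtain $\hat z^l$.

We allow some freedom in the thresholding. Let $R=R_0L^{\varkappa-1}$ for a large constant $R_0$, and let $\bar u$ be the projection of $u\in\R$ onto $[-R,R]$. Given $\Delta>0$, call $x$ \emph{admissible} for $u$ in round $l$ if:
\begin{itemize}
\item $x$ is within $\Delta$ of the segment between $0$ and $\bar u$;
\item $x=0$ when $|\bar u|\le b_l/4$, and $|x-\bar u|\le\Delta$ when $|\bar u|\ge3b_l/4$.
\end{itemize}

\begin{lem}\label{lem:iter}
There is a constant $0<\Delta<\min_lb_l/4$ such that the following holds for every sufficiently large constant $R_0$. Suppose each $\hat z^l\in[-R,R]^m$ is computed from $u^l$ and independent randomness. Suppose also that given $u^l$, with probability at least $1-e^{-\sqrt k}$, all but $2\sqrt k$ of its coordinates are admissible. Then there is an event $\cG$ of probability $1-\exp(-n^{\Omega(1)})$ such that:
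\begin{enumerate}
\item[(a)] On $\cG$, $\|\hat z^t-Z\|^2\le k(v(b_t)+\eta/2)$.
\item[(b)] For each constant $C_1$ there is $C_2$, independent of $R_0$, such that for all $S_1,\dots,S_t\subseteq[m]$ with $\sum_l|S_l|=s$,
\[ \E\Big[\1_\cG\exp\Big(C_1L\sum_l\sum_{j\in S_l}|u_j^l|\Big)\Big]\le\exp(C_2sL^\varkappa). \]
\end{enumerate}
The bounds are uniform over all such rules.
\end{lem}

The proof is in Appendix~\ref{app}. The second ingredient is a randomized rounding rule with polynomial probabilities.

\begin{lem}\label{lem:round}
There are a constant $C_0=C_0(\Delta)$, a set $\Gamma\subset[-R,R]$ of size $O(R/\Delta)$, and polynomials $(p_q)_{q\in\Gamma}$ of degree at most $N=\lceil C_0RL\rceil$ with $\sum_qp_q\equiv1$, such that for $|u|\le R$,
\[ p_q(u)\ge0\quad\text{for all }q,\qquad\sum_{q:\,|q-u|>\Delta}p_q(u)\le m^{-2}. \]
\end{lem}

Again we derive the theorem before proving the lemma.

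\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The network.} In round $l$ use the odd continuous function that is $0$ on $[0,b_l/4]$, affine on $[b_l/4,3b_l/4]$, the identity on $[3b_l/4,R]$, and constant afterwards. Its values are admissible. It is a sum of $O(1)$ ReLUs and a constant, and so is its composition with $\Psi$. Carrying $X$ through a layer costs $2n$ more units. The complement of $\cG$ contributes $o(1)$ to the error, so Lemma~\ref{lem:iter}(a) gives the claim.

\emph{The polynomial.} Let $\Phi_l(q)=q\1\{|q|>b_l/2\}$, applied coordinatewise, so that $\Phi_0=0$. For $q'\in\Gamma^m$, let $u^l(q')$ be given by \eqref{eq:iter} with $\hat z^{l-1}=\Phi_{l-1}(q')$. Fix an output coordinate $i$ and define
\[ F_t(q)=\Psi(\Phi_t(q_i)),\qquad F_{l-1}(q')=\sum_{q\in\Gamma^m}F_l(q)\prod_{j=1}^mp_{q_j}\big(u^l_j(q')\big). \]
Our estimator is $f_i(X)=F_0$.

Consider a term of $F_l$ that depends on only $r$ coordinates of $q$. The factors for all other coordinates sum to $1$. The remaining factors have degree at most $Nr$ in $(X,\Phi_{l-1}(q'))$. By downward induction, $F_l$ is a sum of terms that each depend on at most $N^{t-l}$ coordinates of $q$ and have degree at most $N+\dots+N^{t-l}$ in $X$. In particular $\deg f_i\le2N^t=O(L^{\varkappa t})$.

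Write $p_q(u)=p_q(\bar u)+e_q(u)$, so that $\sum_qe_q\equiv0$. Chebyshev's growth bound for polynomials bounded on $[-R,R]$, followed by $\log x\le x-1$, gives
\begin{equation}\label{eq:err}
|e_q(u)|\le e(u):=2(2|u|/R)^N\1\{|u|>R\}\le2\exp(2N|u|/R-N).
\end{equation}
Expand round $1$, then round $2$, and so on, according to the set $S_l$ of coordinates that use $e_q$ in round $l$. Sets with $|S_l|>N^{t-l}$ contribute zero, because each term of $F_l$ ignores some coordinate of $S_l$ and $\sum_qe_q\equiv0$. So we keep only sets of size at most $N^t$.

The term with every $S_l$ empty is the mean of $\Psi(\hat z^t_i)$ over the coins of a randomized decoder. This decoder draws $q_j$ with probability $p_{q_j}(\bar u^l_j)$ and sets $\hat z^l=\Phi_l(q)$. Each coordinate is admissible except with probability $m^{-2}$, independently. So more than $\sqrt k$ coordinates fail with probability at most $m^{-\sqrt k}$, and Lemma~\ref{lem:iter} applies. By Jensen's inequality, these main terms have total mean squared error at most $k(v(b_t)+\eta/2)+o(1)$.

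Now consider a term with $s=\sum_l|S_l|\ge1$, and fix the values $q_j$ for $j\in S_l$ in each round. There are $|\Gamma|^s$ choices. The resulting expression is at most $R$ times the mean, over the coins, of
\[ W=\prod_l\prod_{j\in S_l}e(u^l_j), \]
computed for the randomized decoder with those values overwritten. Since $N^t\le\sqrt k$, Lemma~\ref{lem:iter} applies to this decoder too. As $4N/R\le8C_0L$, part (b) and \eqref{eq:err} give
\[ \E[W^2\1_\cG]\le4^s\exp(-2Ns+C_2sL^\varkappa)\le m^{-9s} \]
once $R_0$ is large enough.

Off $\cG$ we use the polynomial bound in \eqref{eq:err}. Each $|u_j^l|$ is bounded by a fixed polynomial in $m,\|A\|,\|Z\|,\|\xi\|$, and $Ns=L^{O(1)}$. Hence $\E W^4\le\exp(L^{O(1)})$. Cauchy--Schwarz gives $\E[W^2\1_{\cG^c}]\le\exp(-n^{\Omega(1)})\le m^{-9s}$.

Thus $\|W\|_2\le m^{-4s}$. All terms with $s\ge1$ together have $L^2$ norm at most
\[ R\sum_{s\ge1}(tm|\Gamma|)^sm^{-4s}=O(m^{-2}). \]
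This remains negligible after summing over the $m$ output coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use the output distribution of quantum amplitude estimation \citep{BHMT}. For an integer $D$, let $K_D(x)=\sin^2(Dx/2)/(D\sin(x/2))^2$ be the normalized Fej\'er kernel, and let $x_r=2\pi r/D$ for $0\le r<D$. Then $\sum_rK_D(x-x_r)=1$ for all $x$, and $K_D(x)\le\pi^2/(Dx)^2$ for $|x|\le\pi$.

Given $u=R\cos x$, choose $r$ with probability $\frac12(K_D(x-x_r)+K_D(x+x_r))$ and output $R\cos x_r$. This probability is an even trigonometric polynomial in $x$ of degree less than $D$, hence a polynomial in $u$ of degree less than $D$. The output is farther than $\Delta$ from $u$ with probability $O(R/(D\Delta))$. This is at most $1/4$ for some $D=O(R/\Delta)$.

Let $p_q(u)$ be the probability that the median of an odd number $O(L)$ of independent outputs equals $q$. It is a polynomial of degree $O(DL)$, and Hoeffding's inequality gives the error bound. The identity $\sum_qp_q=1$ holds on an interval, hence everywhere.
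\end{proof}

It remains to choose the parameters for the two applications.

\begin{proof}[Proof of Theorem~\ref{thm:bg}(ii)]
Here $v(b)\le\min(1,b^3)$. Take $\varrho_l=2^{-l}$ and $b_l=2^{-l}\exp(-(3/2)^l)$. Then $\varrho_1b_1^2=e^{-3}/8$, and $\varrho_lb_l^2=b_{l-1}^3/8$ for $l\ge2$. So \eqref{eq:upchain} holds for $\alpha\le10^{-5}$ and small enough $\beta>0$. Since $v(b_t)<\exp(-(3/2)^t)$, Theorem~\ref{thm:upper} with $\Psi(z)=z$ and small $\eta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Let $c$ be the constant of Theorem~\ref{thm:lower}. Put $p=\eta/(2t)$, $r^2=\min(1/(4t),\,c2^{-t}\alpha p)$ and $z_l=r^{l-1}$. Let $\cD$ give mass $p$ to $\{\pm z_l\}$ for each $l<t$, and the remaining mass to $\{\pm z_t\}$.

For (ii), take $b_l=z_l/2$, $\varrho_t=1/2$, and $\varrho_l=1/(2t)$ for $l<t$. For $l<t$ we have $v(b_{l-1})\le(p+r^2)z_l^2\le z_l^2/t$. Also $v(b_{t-1})\le z_t^2$. So \eqref{eq:upchain} holds for a small constant $\beta>0$, and $v(b_t)=0$. Let $\Psi$ be the projection onto $[-z_t,z_t]$, so that $\Psi(Z)=z_t\sgn Z$. Apply Theorem~\ref{thm:upper} with accuracy $\eta z_t^2$ and divide by $z_t$. Decreasing $\beta$ if necessary, \eqref{eq:lasso} gives the same error for $\Psi(\hat Z)/z_t$.

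For (i), the numbers $b_l=z_l$ satisfy \eqref{eq:chain}, because $v(z_l)\ge pz_l^2$. Since $\sigma^2L=\beta$ is constant, $J=\Omega(L)$. Apply Theorem~\ref{thm:lower} to $\psi(z)=\sgn(z)\1\{|z|\le z_t\}$. The remainder $\sgn Z_i-\psi(Z_i)$ has squared norm at most $\eps\eta/2$. So the projection of $\sgn Z_i$ onto polynomials of degree less than $J^t$ has squared norm at most $\eps(\eps^{1/4}+\sqrt{\eta/2})^2\le\eps\eta$. Since $\E(\sgn Z_i)^2=\eps$, summing over $i$ finishes the proof.
\end{proof}

\section{Conclusions}

At near-linear sparsity, each further scale of amplitudes can be handled by one more layer of a ReLU network, but multiplies the degree of a polynomial by $\log m$. As a result, polylogarithmic degree does not match the Lasso in mean squared error. A lower bound against degree $\log^Cn$ is therefore not by itself evidence that an estimation problem is hard, even when the problem is noisy and symmetric.

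We have not addressed the other half of the question of \citet{KR}, on shallow networks. Nor do we rule out polynomials that are accurate with high probability but extremely large on rare inputs.

One further problem is to close the gap between the constants in \eqref{eq:chain} and \eqref{eq:upchain}. We conjecture that for a bounded $\cD$ with a density, constant signal-to-noise ratio and non-integer $s>1$, the limiting risk at degree $(\log m)^s$ is exactly that of $\lfloor s\rfloor$ iterations of Bayes-optimal approximate message passing.

\appendix
\section{Analysis of Iterated Thresholding}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:iter}]
Call an event \emph{overwhelming} if it fails with probability $\exp(-n^{\Omega(1)})$. Decrease $\eta$ so that \eqref{eq:upchain} still holds with $v(b_{l-1})+\eta$ in place of $v(b_{l-1})$.

By Bernstein's inequality and Gaussian tail bounds, the following event is overwhelming: $|\supp Z|\le2k$, $\|Z\|_\infty\le n^{1/8}$, and
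\[ \sum_jZ_j^2\1\{|Z_j|\le b_l\}\le kv(b_l)+o(k)\quad(0\le l\le t),\qquad\sum_jZ_j^2\1\{|Z_j|>R/2\}=o(k). \]
Assume it holds. We show by induction that $\|Z-\hat z^l\|^2\le k(v(b_l)+\eta/2)$ with overwhelming probability. This is true for $l=0$.

\emph{The noise in round $l$.} Condition on $Z$ and the earlier rounds, and let $r=Z-\hat z^{l-1}$. The vector $y=A^{(l)}r+\xi^{(l)}$ is $N(0,\tau^2I)$ with $\tau^2=(\|r\|^2+n\sigma^2)/n_l$. Let $\rho=\|y\|^2/(n_l\tau^2)$, or $\rho=1$ if $\tau=0$. Given $y$, the vector $A^{(l)\top}y$ is Gaussian with mean $\rho r$ and covariance at most $\rho\tau^2I$. Hence
\[ u^l=Z+(\rho-1)r+g, \]
where $g$ is conditionally a centered Gaussian. The event $|\rho-1|\le n^{-1/4}$ is overwhelming. On it $\|(\rho-1)r\|_\infty=o(1)$, and by the induction hypothesis and \eqref{eq:upchain}, $g$ has covariance at most $VI$ with $V=b_l^2/(512L)$.

For every fixed set $S$ we have $\E\exp(\|g_S\|^2/(4V))\le2^{|S|/2}$. Taking $S=\supp Z$ shows that $\|g_S\|^2\le8kV=o(k)$ with overwhelming probability. Next let $h=\lceil\sqrt k\rceil$. By a union bound, the probability that at least $h$ coordinates have $|g_j|\ge b_l/8$ is at most
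\[ m^h2^{h/2}\exp\big(-hb_l^2/(256V)\big)=(\sqrt2/m)^h . \]

\emph{The error after round $l$.} Call $j$ exceptional if $|g_j|\ge b_l/8$ or $\hat z^l_j$ is not admissible. With overwhelming probability there are at most $4\sqrt k$ exceptional coordinates. Each has error at most $R+n^{1/8}$, so together they contribute $o(k)$ to the squared error. Coordinates with $|Z_j|>R/2$ have error at most $3|Z_j|$ and also contribute $o(k)$.

Every other coordinate has $|u_j^l-Z_j|\le b_l/4$ and $|u^l_j|\le R$. By admissibility, its error is zero if $Z_j=0$, and is otherwise at most
\[ |Z_j|\1\{|Z_j|\le b_l\}+|u_j^l-Z_j|+\Delta . \]
Therefore $\|Z-\hat z^l\|\le\sqrt{kv(b_l)}+\Delta\sqrt{2k}+o(\sqrt k)$. For a small constant $\Delta$ this completes the induction. Let $\cG$ be the intersection of all the overwhelming events above. This proves (a).

\emph{Exponential moments.} Condition on $Z$, the earlier rounds and $y$, and assume that the overwhelming events they determine hold. Bounding absolute values by a sum over sign patterns gives
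\[ \E\exp\Big(C_1L\sum_{j\in S_l}|u_j^l-Z_j|\Big)\le\Big(2\exp\big(o(L)+C_1^2L^2V/2\big)\Big)^{|S_l|}=\exp\big(O(L)|S_l|\big). \]
Apply this for $l=t,t-1,\dots,1$. What remains is at most $(\E e^{tC_1L|Z_1|})^s$. This is $\exp(O(sL))$ for bounded $\cD$ and $\exp(O(sL^2))$ for Gaussian $\cD$. None of the constants depends on $R_0$, which proves (b).
\end{proof}

\end{document}
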